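\documentclass[12pt,a4paper]{article}
\usepackage{fullpage}
\usepackage{amssymb,amsmath,amsthm}

\newtheorem{Theorem}{Theorem}
\newtheorem{Proposition}{Proposition}
\newtheorem{Lemma}{Lemma}
\theoremstyle{definition}
\newtheorem{Definition}{Definition}

\def\PP{{\mathbb P}}
\def\EE{{\mathbb E}}
\def\Bin{\mathrm{Bin}}
\def\sg{\mathrm{sg}}

\begin{document}

\title{Reliable opinion dynamics in randomly drawn societies\\ with anti-conformist agents}
\author{Claude}
\date{Autonomous unpublished manuscript}
\maketitle

\begin{abstract}
We study anonymous influence among $n$ conformist and anti-conformist agents who update simultaneously, each according to a threshold drawn independently once and for all. Sampling perturbs the number of `yes'-agents by about $\sqrt n$, which suggests that the society has only about $\sqrt n$ reliable states. We show that a society containing both types can cancel its own sampling error. Let $k$ be the size of the smaller group. For every map on up to $k^{1-o(1)}$ points there are threshold distributions, designed for this map and these group sizes, under which the society reproduces the map exactly and forever, one step every $k^{o(1)}$ periods, with probability tending to 1 as $k$ grows. The exponent 1 is optimal. The result extends, with fewer points, to agents who answer at random near their thresholds. For deterministic agents we obtain two further results. In a mainly conformist society, $\sqrt n$ is the critical number of anti-conformists for repeated opinion reversal. Well below it, the majority changes at most once with high probability, whatever the distributions. Well above it, the majority can be made to follow any periodic schedule of length up to $k^{1-o(1)}$. Finally, the largest expected time before a state repeats, over all distributions, is $(\sqrt n+k)\,n^{o(1)}$.
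\end{abstract}

\section{Introduction}

This paper is about what a society of conformists and anti-conformists can do reliably when its members are drawn at random. One may know the distribution of attitudes in a population, but hardly ever the attitude of each person in a given crowd, market or electorate. A collective pattern is therefore predictable only if it survives sampling.

Granovetter (1978) showed that this is a serious requirement. A hundred people with thresholds $0,1,\dots,99$ join a riot one after the other, while a hundred people sampled from the uniform distribution usually produce almost no riot. Anti-conformism seems to make matters worse, since it can generate chaos (Granovetter and Soong, 1986). Grabisch, Poindron and Rusinowska (2019) asked how anti-conformists affect a mainly conformist society, and in particular whether they can destabilize it or reverse its opinion. They listed the absorbing classes when all agents of a type share the same influenceability parameters, and found periods of at most 3. When the parameters are sampled, the usual tool is the mean-field limit, which predicts the next number of `yes' up to an error of order $\sqrt n$. It is natural to believe that nothing finer can be relied on.

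\bigskip

Our aim is to find the true limit. We consider $n^c$ conformists and $n^a$ anti-conformists, with $n=n^c+n^a$ and $k=\min(n^c,n^a)$. Each agent draws a threshold from the distribution of his type and keeps it. In each period all agents react simultaneously to the current number of `yes'. We answer three questions: {\it Which dynamics can survive sampling? How many anti-conformists are needed to reverse the majority repeatedly? How long can a society evolve without repeating itself?}

The answer to the first question is that every dynamics can, up to almost linear size. Put $Q(k)=\exp(C_0(\ln\ln k)^2)=k^{o(1)}$, where $C_0$ is an absolute constant. Given a large $k$ and any map $g$ on at most $k/Q(k)$ points, Theorem~\ref{th:main} provides two threshold distributions such that, with probability $1-O(1/k)$, the sampled society reproduces $g$ without ever making a mistake. Each step of $g$ takes the same number of periods, at most $Q(k)$, and the absorbing classes correspond exactly to the cycles of $g$. No society can do this for a cycle longer than $4k$. If thresholds are drawn anew in each period, the number of reliable states is $O(\sqrt n)$.

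The answer to the second question is $\sqrt n$ (Theorem~\ref{th:rev}). If $n^a/\sqrt n\to0$, then for any distributions, with probability tending to 1, the majority changes at most once from every initial state. If $n^a/\sqrt n\to\infty$ and $n^a\le n^c$, suitable distributions make the majority, observed at regular dates, follow any periodic schedule of length up to $n^a/Q(n^a)$, with margins of order $n^a$.

The answer to the third question is $\sqrt n+k$ periods, in expectation and up to a factor $n^{o(1)}$, for the most favorable distributions (Theorem~\ref{th:time}). To pass reliably through $m$ distinct stages, a sampled society of a single type thus needs $m^{2-o(1)}$ members. With both types, $m^{1+o(1)}$ members suffice.

\bigskip

These results give anti-conformists an unexpected role: together with conformists, they allow error correction. Our upper bounds hold for all distributions. The positive results are asymptotic, and use finely structured distributions which depend on the group sizes and on the target. They describe what is possible, not what is typical.

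\bigskip

Section~\ref{sec:model} presents the model and two elementary limitations. Section~\ref{sec:conv} contains the main results. Section~\ref{sec:lit} discusses the related literature and Section~\ref{sec:concl} concludes. Theorems~\ref{th:main} and~\ref{th:time} are proved in the appendix.

\section{The model}\label{sec:model}

\subsection{Description of the model}

We use the framework of Grabisch, Poindron and Rusinowska (2019), with individual parameters. The society $N=N^c\cup N^a$ consists of $n^c$ conformists and $n^a$ anti-conformists. Its {\it state} is the set $S$ of agents saying `yes', and $s=|S|$ is the {\it count}. In the next period each agent $i$ says `yes' with probability $p_i(s)$, independently of the others. The {\it aggregation rule} $p_i:\{0,\dots,n\}\to[0,1]$ belongs to
\begin{align*}
A^c&=\{p\mid p\text{ nondecreasing},\ p(0)=0,\ p(n)=1\}&&\text{if }i\in N^c,\\
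A^a&=\{p\mid p\text{ nonincreasing},\ p(0)=1,\ p(n)=0\}&&\text{if }i\in N^a.
\end{align*}
This defines a Markov chain, whose closed communicating classes are called {\it absorbing classes}. Let $l_i$ be the largest $s$ with $p_i(s)=p_i(0)$, and $n-r_i$ the smallest $s$ with $p_i(s)=p_i(n)$. Agent $i$ {\it hesitates} at $s$ if $l_i<s<n-r_i$.

A {\it population} is a pair $(p^c,p^a)\in A^c\times A^a$. The agents draw independent thresholds $\theta_i\in\{1,\dots,n\}$ from it, with
\[
\PP(\theta_i\le s)=p^c(s)\quad(i\in N^c),\qquad \PP(\theta_i>s)=p^a(s)\quad(i\in N^a).
\]
The {\it threshold answer} of a conformist is `yes' iff $s\ge\theta_i$, and that of an anti-conformist is `yes' iff $s<\theta_i$. Given the thresholds and an integer $w\ge1$, a {\it society of width $w$} is any choice of rules such that
\[
l_i<\theta_i\le n-r_i\quad\text{and}\quad (n-r_i)-l_i\le w\qquad(i\in N).
\]
The threshold answer then always has positive probability. It is given for sure unless the agent hesitates, which requires $|s-\theta_i|<w$. For $w=1$ nobody hesitates, and we speak of {\it threshold agents}.

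Let $F^c(s)$ and $F^a(s)$ be the numbers of conformists and of anti-conformists whose threshold answer at $s$ is `yes'. We put
\[
F=F^c+F^a,\qquad f=\EE F=n^cp^c+n^ap^a.
\]
With threshold agents, the count evolves by iteration of the random map $F$, which is drawn only once. Throughout, $k=\min(n^c,n^a)$. The letters $c,C$ denote positive absolute constants, which may differ between statements.

\subsection{Basic properties of the transitions}

Let $G$ be a map of $\{0,\dots,n\}$ into itself. A point $x$ is {\it regular} for $G$ if $G(s)\le G(x)\le G(s')$ whenever $s\le x\le s'$. It is {\it antiregular} if the reverse inequalities between the values hold. We put
\[
H=F\quad\text{if }n^a\le n^c,\qquad H=F\circ F\quad\text{if }n^a>n^c.
\]

\begin{Lemma}\label{lem:reg}
Whatever the thresholds, a set on which $H$ is injective contains at most $4k$ points that are not regular for $H$. Whatever the rules, every absorbing class has period at most $\max(2,4k)$.
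\end{Lemma}
\begin{proof}
If $x$ is not regular for $F$, there is $t$ with $F(t)<F(t-1)$ and $F(t)\le F(x)\le F(t-1)$. The downward jumps of $F$ add up to at most $n^a$, so $F(x)$ lies in a set of at most $2n^a$ values. Similarly, the points that are not antiregular have at most $2n^c$ images. This settles the first claim if $H=F$. If $H=F\circ F$ is injective on $Z$, then $F$ is injective on $Z$ and on $F(Z)$. Hence, for all but $4k$ points $x\in Z$, both $x$ and $F(x)$ are antiregular for $F$. Such an $x$ is regular for $H$.

If $x$ is regular and $H(x)>x$, then $H$ maps $[x,n]$ into $[H(x),n]$, so $x$ is not periodic. The same holds if $H(x)<x$. On a cycle of $F$ of length at least 3, $H$ is injective and has no fixed point, so the length is at most $4k$. Since threshold answers have positive probability, each absorbing class contains a closed path whose length is that of a cycle of $F$. The period divides this length.
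\end{proof}

We also use the following bound, obtained by maximizing over $p$ and applying Stirling's formula:
\begin{equation}\label{eq:bin}
\PP(\Bin(q,p)=y)\le\min(y,q-y)^{-1/2}\qquad(0<y<q,\ \ 0\le p\le1).
\end{equation}

\subsection{Relation with the model of renewed thresholds}

Suppose that thresholds are drawn anew in each period. Then all conformists use the rule $p^c$ and all anti-conformists the rule $p^a$, a case covered by the classification of Grabisch, Poindron and Rusinowska (2019). This model has the same mean-field map $f$ as ours, and for it the square-root heuristic is correct.

\begin{Proposition}[square-root barrier]\label{prop:bar}
Fix a population and disjoint sets of counts $I_1,\dots,I_m$. Assume that thresholds are renewed in each period, and that for every $j$ there are an initial state and a date $t\ge1$ at which the count is in $I_j$ with probability at least $1/2$. Then $m\le C\sqrt n$.
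\end{Proposition}
\begin{proof}
Given the previous state, the count $Y$ is the sum of independent variables $\Bin(n^c,p)$ and $\Bin(n^a,p')$. Let $v$ be its variance. Its mean is within $2v$ of the set $\{0,n^c,n^a,n\}$. Let $y$ be at distance $\Delta\ge1$ from this set. If $v<\Delta/4$, Chebyshev's inequality gives $\PP(Y=y)\le1/\Delta$. Otherwise we use Fourier inversion and $|\EE e^{\mathrm{i}tY}|\le e^{-2vt^2/\pi^2}$ for $|t|\le\pi$, which give $\PP(Y=y)\le v^{-1/2}\le2/\sqrt\Delta$. Therefore $m/2\le\sum_y\max_{p,p'}\PP(Y=y)=O(\sqrt n)$.
\end{proof}

For threshold agents the two models agree at $t=1$. Any gain from keeping the thresholds must therefore be built up over several periods.

\section{Convergence of the model}\label{sec:conv}

We first state the main result, and then turn to opinion reversal and to the time needed to repeat a state.

\subsection{Societies reproducing a prescribed dynamics}

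\begin{Definition}\label{def:rep}
Let $g$ map $\{1,\dots,m\}$ into itself, and let $I_1,\dots,I_m$ be disjoint nonempty intervals of counts, with union $I$. A society {\it reproduces $g$ on these intervals with delay $R$} if:
\begin{enumerate}
\item[(i)] from every initial state, the count reaches $I$ with probability 1;
\item[(ii)] whenever the count is in $I_j$, its next visit to $I$ occurs for sure exactly $R$ periods later, in $I_{g(j)}$;
\item[(iii)] all states with count in $I_j$ have a sure transition to the same state $S_j$.
\end{enumerate}
\end{Definition}

This determines the long-run behavior. Every absorbing class contains some $S_j$ with $j$ on a cycle of $g$. Conversely, if $j$ is on a cycle of length $\ell$, the states reachable from $S_j$ form an absorbing class. This class visits only the intervals of that cycle, and returns to $I_j$ and to $S_j$ exactly every $R\ell$ periods. Hence {\it the absorbing classes correspond one-to-one to the cycles of $g$, with periods multiplied by $R$}.

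\begin{Theorem}\label{th:main}
There are absolute constants $c,C,C_0,k_0>0$ such that the following holds with $Q(k)=\exp(C_0(\ln\ln k)^2)$. Assume that $k\ge k_0$, and let $w,m,z$ be integers with
\[
1\le w\le\sqrt k,\qquad 1\le m\le\frac{k}{w\,Q(k)},\qquad k\le z\le \frac n2 .
\]
Let $g$ be any map of $\{1,\dots,m\}$ into itself, and $\xi_1,\dots,\xi_m$ any integers in $[z-ck,z+ck]$. Then there exist a population, an integer $R\le Q(k)$ and disjoint intervals
\[
I_j\subseteq\Big[\xi_j-\frac k{\ln k},\ \xi_j+\frac k{\ln k}\Big]\qquad(j=1,\dots,m)
\]
with the following property. With probability at least $1-Cz/k^2$ over the draw of the thresholds, every society of width $w$ reproduces $g$ on $I_1,\dots,I_m$ with delay $R$.
\end{Theorem}

The proof is in Appendix~\ref{app:main}. We make four comments.
\begin{enumerate}
\item The intervals and the delay are fixed before the draw. Two independent samples, started in the same interval, therefore follow the same sequence of intervals forever, with high probability. For $z=k$ the probability of failure is $O(1/k)$, whatever $n$.
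\item For $w=1$ the bound on $m$ is optimal up to the factor $4Q(k)$, by Lemma~\ref{lem:reg} applied to a cyclic $g$.
\item Suppose that each type forms a fixed positive fraction of the society, and take $w=1$ and $z=\lfloor n/2\rfloor$. Then $n^{1-o(1)}$ states are reliable, against $O(\sqrt n)$ in Proposition~\ref{prop:bar}. Moreover, any series of that many proportions, lying in a fixed small band around $1/2$, can be followed within $o(1)$ by the proportion of `yes' observed every $R$ periods. The square-root barrier is still exceeded when $w\le n^\beta$ for a fixed $\beta<1/2$.
\item The mechanism is the following. Write $F=f+e$, and suppose that $f(s)=\gamma-s$ on a range of counts containing $y=F(x)$. Such a range consists of anti-conformist thresholds. Then
\[
F(F(x))=\gamma-f(x)+e(y)-e(x).
\]
The error is now of the order of the square root of the number of thresholds between $x$ and $y$, instead of $\sqrt n$. We nest such cancellations $O(\ln\ln k)$ times, taking a square root each time. An arbitrary $g$ also needs long jumps, whose errors a nearby reflection does not cancel. We perform all long jumps by shifting the leading binary digits of the count. These shifts lie on short cycles, along which each error can be met again with the opposite sign.
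\end{enumerate}

\subsection{Opinion reversal in a mainly conformist society}

We say that the {\it majority} is `yes' if $s>n/2$, and `no' otherwise. By a reversal we mean a change of majority. Conformists alone may produce one reversal. Repeated reversals are the effect of anti-conformists.

\begin{Theorem}\label{th:rev}
Consider threshold agents, and assume that $n^a\le n^c$.
\begin{enumerate}
\item[(i)] For every population, with probability at least $1-2n^a/\sqrt n$, the majority changes at most once from every initial state.
\item[(ii)] If $n^a$ exceeds an absolute constant, then for every sequence of $m\le n^a/Q(n^a)$ opinions there are a population and an integer $R\le Q(n^a)$ such that the following holds with probability at least $1-Cn/(n^a)^2$. The society has a unique absorbing class. Along it, the majority observed every $R$ periods from a suitable date repeats the given sequence, and $|s-n/2|\ge c\,n^a$ at each observation.
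\end{enumerate}
\end{Theorem}
\begin{proof}
Let $z=\lfloor n/2\rfloor$. (i) Two changes require counts $x\le z<y$ with $F(y)\le z<F(x)$. Since $F^c$ is nondecreasing and $0\le F^a\le n^a$, this forces $z-n^a<F^c(z)\le z$. This is impossible if $n^a=0$, and the claim is empty if $n^a\ge\sqrt n/2$. In the remaining case $n^a\le n/4$, so each of these $n^a$ values is at distance at least $n/4$ from $0$ and from $n^c$. By (\ref{eq:bin}), each has probability at most $2/\sqrt n$.

(ii) Apply Theorem~\ref{th:main} with $w=1$, $g(j)=j+1$ modulo $m$, and $\xi_j=z\pm\lfloor ck\rfloor$ according to the $j$th opinion. For large $k$ the margins are at least $ck/2$.
\end{proof}

Thus the transition occurs at $n^a$ of order $\sqrt n$, with no logarithmic gap between the two regimes.

\subsection{The time needed to repeat a state}

For threshold agents, let $T$ be the largest number of distinct counts in a trajectory $s,F(s),F(F(s)),\dots$, over all initial counts $s$. Every trajectory has entered its cycle and completed it after $T$ periods. In particular, $T$ bounds the duration of any apparently chaotic phase.

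\begin{Theorem}\label{th:time}
Consider threshold agents. For all $n^c,n^a\ge0$ with $n\ge3$,
\[
c\Big(\sqrt n+\frac k{Q(n)}\Big)\ \le\ \sup_{(p^c,p^a)}\EE\,T\ \le\ C\,(\sqrt n+k)\ln n .
\]
\end{Theorem}

The proof is in Appendix~\ref{app:time}. Up to a factor $n^{o(1)}$, the first $\sqrt n$ members of the minority type make no difference, and each further member adds one period. A society of anti-conformists alone repeats itself as quickly, in this sense, as a society of conformists alone.

\section{Related literature}\label{sec:lit}

The closest works are Grabisch, Poindron and Rusinowska (2019), discussed above, and Grabisch and Li (2020). The latter study threshold agents of both types. On the complete network they treat uniform and Gaussian thresholds, as well as arbitrary distributions with one type of anti-conformist. Nowak, Grabisch and Sznajd-Weron (2022) consider sequential updating.

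The effect of sampling on conformist cascades goes back to Granovetter (1978). Fontanari (2026) computes the law of the final size of a cascade, and finds a critical window of order $n^{-1/2}$ for power-law thresholds. Macy and Evtushenko (2020) observe that a little individual noise can make cascades more predictable. In a related model with on and off thresholds, Harris, Danforth and Dodds (2013) find that fixed and renewed thresholds lead to the same large dense limit, and expect differences in the approach to it. Harris (2012) asks how the time before collapse onto a cycle scales with the size of the system. For our model, Proposition~\ref{prop:bar} and Theorem~\ref{th:main} give an almost quadratic separation between the two kinds of randomness, and Theorem~\ref{th:time} gives the worst-case scaling.

Reliable computation with unreliable components was initiated by von Neumann (1956). Proposition~\ref{prop:bar} is an elementary instance of the principle that fresh noise limits the memory of a dynamical system (Braverman, Schneider and Rojas, 2015). Our construction borrows two ideas from other fields. Cancelling a static error by meeting it again with the opposite sign is the principle of the spin echo (Hahn, 1950). Its recursive use appears in quantum control (Khodjasteh and Lidar, 2005; Khodjasteh, Lidar and Viola, 2010). There the pulses are applied by an external controller, whereas here the clock and the data are both stored in the single count that is being perturbed. Lemma~\ref{lem:route} adapts routing through random intermediate addresses (Valiant and Brebner, 1981), with hashing and merging of requests as in Ranade (1991).

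\section{Concluding remarks}\label{sec:concl}

We have studied societies whose thresholds are sampled once and then kept. Our findings for threshold agents are the following.
\begin{itemize}
\item With suitably designed distributions, sampling costs only a factor $k^{o(1)}$ in the size of the dynamics that a society can reproduce.
\item In a mainly conformist society, repeated reversals of the majority become possible at about $\sqrt n$ anti-conformists. Well beyond this number they can be scheduled at will.
\item An expected time to repetition much longer than $\sqrt n\ln n$ requires many agents of each type.
\end{itemize}
The construction relies on simultaneous updating and on a population tailored to the group sizes. We do not know whether $T\le n^{1/2+o(1)}$ holds with high probability for every fixed smooth distribution of relative thresholds. We also do not know whether $Q(k)$ can be replaced by a power of $\ln k$.

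\section*{References}
\begin{list}{}{\leftmargin=1.5em\itemindent=-1.5em\itemsep=0pt}\small
\item Boucheron, S., Lugosi, G., Massart, P. (2013). {\it Concentration Inequalities}. Oxford University Press.
\item Braverman, M., Schneider, J., Rojas, C. (2015). Space-bounded Church-Turing thesis and computational tractability of closed systems. {\it Physical Review Letters} 115, 098701.
\item Fontanari, J.F. (2026). Exact solution of Granovetter's threshold model for a finite population. arXiv:2606.25921.
\item Grabisch, M., Li, F. (2020). Anti-conformism in the threshold model of collective behavior. {\it Dynamic Games and Applications} 10, 444--477.
\item Grabisch, M., Poindron, A., Rusinowska, A. (2019). A model of anonymous influence with anti-conformist agents. {\it Journal of Economic Dynamics and Control} 109, 103773.
\item Granovetter, M. (1978). Threshold models of collective behavior. {\it American Journal of Sociology} 83, 1420--1443.
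\item Granovetter, M., Soong, R. (1986). Threshold models of interpersonal effects in consumer demand. {\it Journal of Economic Behavior and Organization} 7, 83--99.
\item Hahn, E.L. (1950). Spin echoes. {\it Physical Review} 80, 580--594.
\item Harris, K.D. (2012). On-off threshold models of social contagion. arXiv:1209.2177.
\item Harris, K.D., Danforth, C.M., Dodds, P.S. (2013). Dynamical influence processes on networks: General theory and applications to social contagion. {\it Physical Review E} 88, 022816.
\item Khodjasteh, K., Lidar, D.A. (2005). Fault-tolerant quantum dynamical decoupling. {\it Physical Review Letters} 95, 180501.
\item Khodjasteh, K., Lidar, D.A., Viola, L. (2010). Arbitrarily accurate dynamical control in open quantum systems. {\it Physical Review Letters} 104, 090501.
\item Macy, M.W., Evtushenko, A. (2020). Threshold models of collective behavior II: The predictability paradox and spontaneous instigation. {\it Sociological Science} 7, 628--648.
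\item Massart, P. (1990). The tight constant in the Dvoretzky-Kiefer-Wolfowitz inequality. {\it Annals of Probability} 18, 1269--1283.
\item Nowak, B., Grabisch, M., Sznajd-Weron, K. (2022). Threshold model with anticonformity under random sequential updating. {\it Physical Review E} 105, 054314.
\item Ranade, A.G. (1991). How to emulate shared memory. {\it Journal of Computer and System Sciences} 42, 307--326.
\item Valiant, L.G., Brebner, G.J. (1981). Universal schemes for parallel communication. {\it Proceedings of the 13th ACM Symposium on Theory of Computing}, 263--277.
\item von Neumann, J. (1956). Probabilistic logics and the synthesis of reliable organisms from unreliable components. In {\it Automata Studies}, Princeton University Press, 43--98.
\end{list}

\appendix
\section{Proof of Theorem~\ref{th:main}}\label{app:main}

We first encode $g$ in an abstract program which tolerates only small errors. Two transformations, regrouping and echo, then increase the tolerated error until it exceeds the sampling error. The resulting program is taken as the mean-field map. The width $w$ is fixed throughout.

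\subsection{Programs and their realizations}

For an integer $L\ge1$, let $Y_L=\{-L,\dots,L-1\}$. Put $\sg(y)=1$ if $y\ge0$ and $\sg(y)=0$ otherwise. For a binary word $u$ of length $d\ge0$, let $u*y$ be the word obtained by appending $\sg(y)$ to $u$ and then deleting the first letter. The {\it variation} of a function on an interval of integers is the sum of the absolute values of its increments.

A {\it $(d,L)$-program} is a function $h$ from $X=\{0,1\}^d\times Y_L$ to $[-L/2,L/2]$ such that every $h(u,\cdot)$ has variation at most $L$. A {\it half} of $X$ is the set of points $(u,y)$ with given $u$ and given $\sg(y)$. A point $(u,y)$ is {\it safe} if $\{u\}\times\{y-w,\dots,y+w\}$ is contained in a half, and $h$ is affine on it with slope in $[-2,2]$.

For $\eta\le L/4$, an {\it $(\eta,\sigma)$-realization} of $h$ is a map of $X$ into itself of the form
\[
\Phi(u,y)=\big(u*y,\ h(u,y)+e(u,y)\big),
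\]
where $|e|\le\eta$ and, for any two points in the same half,
\begin{equation}\label{eq:hol}
|e(u,y)-e(u,y')|\le\sigma\sqrt V+\sigma^2 .
\end{equation}
Here $V$ is the variation of $h(u,\cdot)$ between $y$ and $y'$.

Let $h,h'$ be programs with domains $X,X'$. We say that $(h',\eta',\sigma')$ {\it implements} $(h,\eta,\sigma)$ {\it with delay $q$} if $X$ is identified with a subset of $X'$ in such a way that:
\begin{itemize}
\item[(P1)] each half of $X$ is placed by a translation inside a half of $X'$, and $h'-h$ is constant on it;
\end{itemize}
and, for every $(\eta',\sigma')$-realization of $h'$,
\begin{itemize}
\item[(P2)] every trajectory meets $X$;
\item[(P3)] a trajectory starting in $X$ first returns to $X$ at time $q$, and the points visited in between are safe for $h'$;
\item[(P4)] the return map is an $(\eta,\sigma)$-realization of $h$.
\end{itemize}
By (P1), a point that is safe for $h$ is safe for $h'$. It follows that the relation is transitive, and that delays multiply.

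\subsection{Routing}

\begin{Lemma}\label{lem:route}
Let $g$ map $\{0,1\}^d$ into itself, with $d\ge1$. Let $\eta\ge w$ be an integer and $K=400(d+1)^4$. There are a $(d,K\eta)$-program $h$ and intervals $B_u\subseteq\{u\}\times Y_{K\eta}$, one for each word $u$, with the following properties. The $w$-neighborhood of $B_u$ lies in a half, and $h$ is constant on it. Under any realization with $|e|\le\eta$, every trajectory meets $B=\bigcup_uB_u$. A trajectory starting in $B_u$ visits only safe points, and first returns to $B$ at time $2d$, in $B_{g(u)}$.
\end{Lemma}
\begin{proof}
Choose independent uniform words $\rho(\zeta)\in\{0,1\}^d$, one for each $\zeta\in\{0,1\}^d$. The {\it route} of $u$ is the concatenation $u\,\rho(\zeta)\,\zeta$, where $\zeta=g(u)$ is its destination. Its position at time $t\le2d$ is the word formed by its letters $t+1,\dots,t+d$. For $0\le t<2d$, call $(t,\zeta)$ a {\it ticket at $v$} if some route with destination $\zeta$ has position $v$ at time $t$.

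Fix $v$ and $t$. The events ``$(t,\zeta)$ is a ticket at $v$'' are independent as $\zeta$ varies, and their probabilities add up to at most 1. Indeed, if $t\le d$, only $2^t$ words $u$ are compatible with $v$. They have at most $2^t$ destinations, and each needs $t$ prescribed letters of $\rho(\zeta)$. If $t>d$, only $2^{2d-t}$ destinations are compatible with $v$, and each needs $2d-t$ prescribed letters of $\rho(\zeta)$. So at least $2d+2$ of these events occur with probability at most $1/(2d+2)!<1/(2d\,2^d)$. We may therefore fix $\rho$ such that every $v$ has at most $2d(2d+1)\le4D^2$ tickets, where $D=d+1$.

Each $v$ has exactly one {\it starting ticket}, namely $(0,g(v))$. The {\it next letter} of a ticket $(t,\zeta)$ at $v$ is letter $t+1$ of $\rho(\zeta)\zeta$. Appending it to $v$ and deleting the first letter gives a word $v'$. The {\it successor} of the ticket is the ticket $(t+1,\zeta)$ at $v'$ if $t+1<2d$. Otherwise $v'=\zeta$, and the successor is the starting ticket at $\zeta$.

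Number the tickets at $v$ from 1. Give the $i$th one the center $5i\eta$ if its next letter is 1, and $-5i\eta$ otherwise. If $y$ is within $2\eta$ of the center of a ticket at $v$, let $h(v,y)$ be the center of its successor. For all other $y$, let $h(v,y)$ be the center of the starting ticket at $v*y$. Then $|h|\le20D^2\eta$ and $h(v,\cdot)$ has at most $9D^2$ jumps, so $h$ is a $(d,K\eta)$-program.

The {\it cell} of a ticket at $v$ consists of the points $(v,y)$ with $y$ within $\eta$ of its center. These points are safe. A realization maps every point into some cell, and maps the cell of a ticket into the cell of its successor. It suffices to take for $B_u$ the cell of the starting ticket at $u$.
\end{proof}

\subsection{Regrouping}

The first transformation moves the last letters of the word into the numerical coordinate.

\begin{Lemma}\label{lem:group}
Let $h$ be a $(d,L)$-program, $0\le j\le d$ and $\eta\le L/4$. For every integer $L'\ge2^{j+3}L$ there is a $(d-j,L')$-program $h'$ such that $(h',\eta,\sigma)$ implements $(h,\eta,\sigma)$ with delay 1.
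\end{Lemma}
\begin{proof}
For $v\in\{0,1\}^j$ with binary value $\bar v$, put $\chi(v)=(2\bar v+1-2^j)L$. For the empty word this is 0. The {\it blocks} $\chi(v)+Y_L$ partition $Y_{2^jL}$. Identify $(uv,y)$ with $(u,\chi(v)+y)$, and set
\[
h'(u,\chi(v)+y)=\chi(v*y)+h(uv,y).
\]
Outside $Y_{2^jL}$, give $h'(u,\cdot)$ its value at the nearest end of $Y_{2^jL}$.

As the position increases, $\chi(v*y)$ runs twice through the block centers in increasing order, so its variation is at most $6\cdot2^jL$. The second term varies by at most $L$ in each block and by at most $L$ between consecutive blocks. The total is at most $2^{j+3}L$. Also $|h'|\le2^jL$, so $h'$ is a $(d-j,L')$-program.

If $j\ge1$, then $\sg(\chi(v)+y)$ is the first letter of $v$. Hence, for every $j\ge0$, the word $(uv)*y$ is the concatenation of $u*(\chi(v)+y)$ and $v*y$. Property (P1) is immediate. Since $|h+e|\le3L/4$, a realization of $h'$ maps every point into a block, and maps $(u,\chi(v)+y)$ into the block of $v*y$. Its restriction to $X$ is thus a realization of $h$ with the same errors. Inequality (\ref{eq:hol}) carries over by (P1).
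\end{proof}

\subsection{Echo}

The second transformation reduces an error of size $L$ to one of size about $\sqrt L$. It preserves the form of (\ref{eq:hol}), which allows it to be used repeatedly.

\begin{Lemma}\label{lem:echo}
Let $h$ be a $(d,L)$-program, with $w\le L/4$, and let $K\ge300(d+1)^2$ be an integer. Assume that
\[
K\sigma\sqrt L\le\eta\le L/4 .
\]
There is a $(d,KL)$-program $\tilde h$ such that $(\tilde h,L,\sigma)$ implements $(h,\eta,K\sigma)$ with delay $2d+3$. The identification is given by the inclusion $Y_L\subseteq Y_{KL}$.
\end{Lemma}
\begin{proof}
{\it Construction.} Put $D=d+1$, $W=10DL$ and
\[
\kappa_t=1\ \ (0\le t<D),\qquad\kappa_D=-2,\qquad\kappa_t=-1\ \ (D<t<2D),\qquad\kappa_{2D}=1 .
\]
Let $\lambda_t=\kappa_{t-1}/\kappa_t$ for $1\le t\le2D$. We have $|\lambda_t|\le2$ and $\sum_t|\kappa_t|\le4D$.

For $0\le t\le2D$, a point $y=\pm2tW+x$ with $x\in Y_W$ is said to be in {\it slot $t$}, with {\it local coordinate} $x$. The remaining points of $Y_{KL}$ are attached to slot $2D$ on their side, with a larger $|x|$. Let $\epsilon=1$ if the first letter of the word $u\,\sg(y)$ is 1, and $\epsilon=-1$ otherwise. Write $\hat y$ for the point of $Y_L$ nearest to $y$, and $\langle\cdot\rangle$ for truncation to $[-W/2,W/2]$. For $y$ in slot $t$, define
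\[
\tilde h(u,y)=\begin{cases}
2\epsilon W+h(u,\hat y)&\text{if }t=0,\\
2\epsilon(t+1)W+\langle\lambda_tx\rangle&\text{if }0<t<2D,\\
\langle\lambda_{2D}x\rangle&\text{if }t=2D.
\end{cases}
\]
The variation of $\tilde h(u,\cdot)$ is at most $5W$ in slot 0. On each side of 0, $\epsilon$ is constant, the other slots contribute at most $2DW$, and the jumps between slots at most $10DW$. The total is at most $29DW=290D^2L$. Also $|\tilde h|\le45D^2L$. So $\tilde h$ is a $(d,KL)$-program, and (P1) holds.

\medskip
{\it The words.} Consider an $(L,\sigma)$-realization of $\tilde h$. Since $L<W/2$, it maps slot $t<2D$ into slot $t+1$ on the side $\epsilon$, and slot $2D$ into slot 0. In particular, every trajectory visits slot 0.

Let $(u_t,y_t)_{0\le t\le2D+1}$ be a trajectory starting in slot 0. Denote by $x_t$ its local coordinates, and put $e_t=e(u_t,y_t)$. For $t<2D$, the word $u_{t+1}\sg(y_{t+1})$ is the cyclic rotation by one letter of $u_t\,\sg(y_t)$, which has length $D$. Therefore {\it the points at times $t$ and $t+D$ lie in the same half}, for $0\le t\le D$. It also follows that $u_{2D+1}=u_0*y_0$.

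\medskip
{\it The local coordinates.} By induction on $t=1,\dots,2D+1$,
\begin{equation}\label{eq:x}
\kappa_{t-1}x_t=h(u_0,\hat y_0)+\sum_{i<t}\kappa_ie_i .
\end{equation}
Indeed, this holds for $t=1$. If it holds for some $t\le2D$, then $|x_t|$ and $|\lambda_tx_t|$ are at most $L/2+4DL\le W/2-L/2$. Truncation is thus inactive, and $x_{t+1}=\lambda_tx_t+e_t$, which gives (\ref{eq:x}) for $t+1$. As $w\le L/4$, the same bound shows that the points at times $1,\dots,2D$ are safe.

We obtain $y_{2D+1}=h(u_0,\hat y_0)+E$, where
\[
E=\sum_{t=0}^{2D}\kappa_te_t=(e_0-e_D)+(e_{2D}-e_D)+\sum_{t=1}^{D-1}(e_t-e_{t+D}).
\]
Each of these $D+1$ differences compares two points in the same half. The assumption implies $\sigma\le\sqrt L$, so by (\ref{eq:hol}) each is at most $\sigma\sqrt{290D^2L}+\sigma^2\le19D\sigma\sqrt L$ in absolute value. Hence $|E|\le38D^2\sigma\sqrt L\le\eta$, and $y_{2D+1}\in Y_L$. This proves (P2) and (P3).

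\medskip
{\it Regularity of the new error.} It remains to prove (\ref{eq:hol}) for $E$, with $K\sigma$ in place of $\sigma$. Take two starting points in the same half of the domain of $h$, and let $V$ be the variation of $h$ between them. Mark the second trajectory with primes. Up to time $2D$, both trajectories have the same words, slots and sides. Put $\delta_0=V$ and $\delta_t=|\kappa_{t-1}(x_t-x'_t)|$ for $t\ge1$.

The variation of $\tilde h$ between the two points at time $t$ is $V$ if $t=0$, and $|\lambda_t(x_t-x_t')|\le\delta_t$ if $1\le t\le2D$. Consequently,
\[
|e_t-e'_t|\le\sigma\sqrt{\delta_t}+\sigma^2,\qquad
\delta_{t+1}\le\delta_t+2|e_t-e_t'|\le\big(\sqrt{\delta_t}+2\sigma\big)^2 .
\]
Thus $\sqrt{\delta_t}\le\sqrt V+4D\sigma$ for $t\le2D$, and
\[
|E-E'|\le4D\big(\sigma\sqrt V+5D\sigma^2\big)\le K\sigma\sqrt V+(K\sigma)^2 .
\]
This proves (P4).
\end{proof}

\subsection{Choice of the parameters}

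In what follows, $C_0$ is chosen large first, and then $k_0$. Put
\[
\nu=\Big\lceil\log_2\frac k{wQ(k)}\Big\rceil,\qquad b=\lceil\log_2\ln k\rceil,\qquad d=\nu+b,\qquad K=400(d+1)^4,
\]
\[
J=\lceil\log_2(\nu+1)\rceil,\qquad \tau=\big\lceil\sqrt{8\ln k+4w}\,\big\rceil,\qquad\sigma=3\tau,
\]
\[
L^\circ=\Big\lfloor\frac k{20000\cdot2^b}\Big\rfloor,\qquad L^*=2^{b+3}L^\circ,\qquad M=300L^* .
\]
For large $k$ we have $\nu\ge1$, $L^*\ge k/3000$ and $M\le k/8$. Also $\sigma=O(k^{1/4})$, because $w\le\sqrt k$.

\medskip
{\it Encoding of $g$.} Take $c=10^{-5}$. Partition $Y_{2^bL^\circ}$ into $2^b$ consecutive blocks of length $2L^\circ\le k/\ln k$, indexed in order by $\{0,1\}^b$. Every $\xi_j-z$ lies in one of them. Since $m\le2^\nu$, we can represent $1,\dots,m$ by distinct words of length $d$, such that the first $b$ letters of the word of $j$ index the block containing $\xi_j-z$. Extend $g$ to $\{0,1\}^d$ by sending the unused words to the word of 1.

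\medskip
{\it The recursion.} Write $\nu=j_0+\dots+j_{J-1}$, with $j_i=2^i$ for $i<J-1$ and $1\le j_{J-1}\le2^{J-1}$. Define
\[
\sigma_i=K^{J+1-i}\sigma,\qquad\eta_0=16K\sigma_0^2,\qquad\eta_{i+1}=2^{j_i+3}K\eta_i,\qquad d_0=d,\qquad d_{i+1}=d_i-j_i .
\]
Note that $\eta_0\ge w$. For $i<J$ we have $\eta_i\ge2^{2^i-1}\eta_0\ge2^{j_i+3}K\sigma_0^2$, and therefore
\begin{equation}\label{eq:scale}
K\sigma_{i+1}\sqrt{\eta_{i+1}}\le\sigma_0\sqrt{2^{j_i+3}K\eta_i}\le\eta_i .
\end{equation}
Let $h_0$ be the $(d_0,K\eta_0)$-program of Lemma~\ref{lem:route}. Given a $(d_i,K\eta_i)$-program $h_i$, apply Lemma~\ref{lem:group} with $j=j_i$ and $L'=\eta_{i+1}$, and then Lemma~\ref{lem:echo}, which is allowed by (\ref{eq:scale}). We get a $(d_{i+1},K\eta_{i+1})$-program $h_{i+1}$ such that $(h_{i+1},\eta_{i+1},\sigma_{i+1})$ implements $(h_i,\eta_i,\sigma_i)$.

At the end, $d_J=b$, $\sigma_J=K\sigma$ and $\eta_J=16\cdot8^JK^{3J+3}\sigma^22^\nu$. We have $K=O(\ln^4k)$, $J=O(\ln\ln k)$ and $w\le\sigma^2=O(w\ln k)$, with constants that do not depend on $C_0$. Hence
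\[
\frac k{Q(k)}\le\eta_J\le K\eta_J\le\frac k{Q(k)}\exp\big(O((\ln\ln k)^2)\big).
\]
If $C_0$ and $k_0$ are large enough, then $8K\eta_J\le L^\circ$ and $300\,\sigma\sqrt{L^*}\le\eta_J$.

\medskip
{\it The last level.} Apply Lemma~\ref{lem:group} to $h_J$ with $j=0$ and $L'=L^\circ$, and again with $j=b$ and $L'=L^*$. The word is now empty, so Lemma~\ref{lem:echo} applies with $300$ in place of $K$. Since $300\sigma\le\sigma_J$, we obtain a $(0,M)$-program $h^*$ such that $(h^*,L^*,\sigma)$ implements $(h_0,\eta_0,\sigma_0)$. Put
\[
R=2d\cdot3\cdot\prod_{i=1}^J(2d_i+3)=\exp\big(O((\ln\ln k)^2)\big),
\]
so that $R\le Q(k)$ for large $C_0$.

Let $B_j^*\subseteq Y_M$ be the image of the interval $B_u$ of Lemma~\ref{lem:route}, where $u$ is the word of $j$. It is an interval by (P1), and it lies in the block containing $\xi_j-z$. So the intervals $I_j=z+B_j^*$ are disjoint and located as required. By Lemma~\ref{lem:route} and (P1)--(P4):
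\begin{itemize}
\item[(F1)] $h^*$ is constant on the $w$-neighborhood of each $B_j^*$.
\item[(F2)] Under every $(L^*,\sigma)$-realization of $h^*$, all trajectories meet $B^*=\bigcup_jB_j^*$. A trajectory starting in $B_j^*$ visits only safe points, and first returns to $B^*$ at time $R$, in $B^*_{g(j)}$.
\end{itemize}

\subsection{The population and its sampling error}

The window $z+Y_M$ is contained in $\{1,\dots,n-1\}$. Define $f(z+y)=z+h^*(y)$ for $y\in Y_M$, and extend $f$ to $\{1,\dots,n-1\}$ by its value at the nearest end of the window. Write $f(s)=f(1)+f^+(s)-f^-(s)$, where $f^+(s)$ and $f^-(s)$ are the total increase and the total decrease of $f$ between 1 and $s$. Both are at most $M$. As $M\le f(1)\le n-M$ and $M\le k$, we can write $f(1)=\gamma^c+\gamma^a$ with $0\le\gamma^c\le n^c-M$ and $M\le\gamma^a\le n^a$. Set
\[
p^c(s)=\frac{\gamma^c+f^+(s)}{n^c},\qquad p^a(s)=\frac{\gamma^a-f^-(s)}{n^a}\qquad(1\le s\le n-1),
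\]
with the values at $0$ and $n$ prescribed by $A^c$ and $A^a$. This is a population, and $\EE F=f$ on $\{1,\dots,n-1\}$.

Let $e=F-f$. For $s<s'$ in the window, the expected number of thresholds in $(s,s']$ equals the variation $V$ of $f$ between $s$ and $s'$. So $e(s')-e(s)$ is a sum of independent centered variables bounded by 1, with total variance at most $V$. By Bernstein's inequality (Boucheron, Lugosi and Massart, 2013, Chapter 2), its absolute value exceeds $x$ with probability at most $2\exp(-x^2/(2V+2x/3))$. For $x=\tau\sqrt V+\tau^2$ this is at most $2e^{-3\tau^2/8}\le2k^{-3}$. Therefore, with probability at least $1-1/k$,
\begin{equation}\label{eq:good1}
|e(s')-e(s)|\le\tau\sqrt V+\tau^2\quad\text{for all $s<s'$ in the window.}
\end{equation}
Moreover, the variance of $F(z)$ is at most $f(z)\le2z$. By Chebyshev's inequality,
\begin{equation}\label{eq:good2}
|e(z)|\le L^*/2
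\end{equation}
with probability at least $1-8z/(L^*)^2$. Since $z\ge k$, both events hold with probability at least $1-Cz/k^2$.

\subsection{Verification of Definition~\ref{def:rep}}

Fix a draw of positive probability satisfying (\ref{eq:good1}) and (\ref{eq:good2}), and any society of width $w$ with these thresholds. Put $\Phi(y)=F(z+y)-z$ for $y\in Y_M$. Call an integer-valued map on $Y_M$ {\it admissible} if it differs from $\Phi$ by at most $3\tau^2$ everywhere. The errors of such a map with respect to $h^*$ are at most $L^*/2+\tau\sqrt M+4\tau^2\le L^*$. Their differences are at most $\tau\sqrt V+7\tau^2\le\sigma\sqrt V+\sigma^2$. So every admissible map is an $(L^*,\sigma)$-realization of $h^*$.

\medskip
(i) We have $F(0)=n^a$ and $F(n)=n^c$, both in $\{1,\dots,n-1\}$. On this set $F$ is constant from each end of the window outwards, so all its values lie in the window. By (F2) applied to $\Phi$, every trajectory of $F$ meets $I$. Threshold answers have positive probability, so the finite Markov chain can reach $I$ from every state. It therefore does so with probability 1.

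\medskip
(ii) Let $y$ be safe and $s=z+y$. On $[s-w,s+w]$ the function $f$ is affine, with variation $V\le4w\le\tau^2$. The thresholds in $(s-w,s+w]$ thus all belong to agents of one type. By (\ref{eq:good1}), their number is
\[
|F(s+w)-F(s-w)|\le V+\tau\sqrt V+\tau^2\le3\tau^2 .
\]
Hence at most $3\tau^2$ agents hesitate at $s$, and the next count is within $3\tau^2$ of $F(s)$.

Now let $z+y_0,\dots,z+y_R$ be any sequence of counts having positive probability, with $y_0\in B_j^*$. We show by induction on $t\le R$ that $y_0,\dots,y_t$ is a trajectory of an admissible map. This is clear for $t=0$. Suppose that it holds for some $t<R$, with the map $\Phi'$. By (F2), $y_t$ is safe. Also $y_0,\dots,y_t$ are distinct, since their next visits to $B^*$ under $\Phi'$ take different numbers of steps. We have just seen that $|y_{t+1}-\Phi(y_t)|\le3\tau^2$. Redefining $\Phi'(y_t)=y_{t+1}$ therefore gives an admissible map and leaves the earlier steps unchanged. This completes the induction. Applying (F2) to the map obtained for $t=R$ proves (ii).

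\medskip
(iii) By (F1), no threshold is at distance less than $w$ from $I_j$. So nobody hesitates on $I_j$, and each agent gives the same answer at all counts in $I_j$. This completes the proof of Theorem~\ref{th:main}.\qed

\section{Proof of Theorem~\ref{th:time}}\label{app:time}

\subsection{The upper bound}

Let $H$ be as in Lemma~\ref{lem:reg}. For a power of two $\ell\le n$, let $U_\ell$ be the number of multiples $s$ of $\ell$ in $[0,n]$ such that $|H(s)-s|\le3\ell$. We first show that, whatever the thresholds,
\begin{equation}\label{eq:T}
T\le C(k+1)\ln n+4\sum_\ell U_\ell .
\end{equation}
A trajectory of $F$ is covered by two trajectories of $H$. It is thus enough to bound $q$ when $x_0,\dots,x_q$ are distinct and $x_{i+1}=H(x_i)$. By Lemma~\ref{lem:reg}, all but $4k$ of the points $x_0,\dots,x_{q-1}$ are regular. The regular indices form at most $4k+1$ runs of consecutive integers. If $x_i$ is regular and $x_{i+1}>x_i$, all later points are at least $x_{i+1}$, and symmetrically for a downward step. So the sequence is monotone along each run.

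Consider an index $i$ in an increasing run which starts at $i_0$. Let $\ell$ be the power of two with $\ell\le x_{i+1}-x_i<2\ell$, and let $s$ be the largest multiple of $\ell$ not exceeding $x_i$.
\begin{itemize}
\item If $s<x_{i_0}$, then $x_i-x_{i_0}<\ell$, so $x_{i+1}-x_{i_0}>2(x_i-x_{i_0})$. This happens at most $\log_2(n+1)$ times in the run.
\item Otherwise $x_j\le s<x_{j+1}$ for some $j$ with $i_0\le j\le i$. Regularity gives $s<x_{j+1}\le H(s)\le x_{i+1}<s+3\ell$, so $s$ is counted in $U_\ell$. No later upward step yields the same pair $(\ell,s)$, because all later points are at least $x_{i+1}\ge s+\ell$.
\end{itemize}
Decreasing runs are treated in the same way, with the smallest multiple of $\ell$ not below $x_i$. This proves (\ref{eq:T}).

\medskip
It remains to show that $\EE\,U_\ell=O(\sqrt n+k)$. Fix $s$. We distinguish two cases.

1. Suppose $n^a=k$ and $H=F$. Put $\Delta(s)=\min(s,n-s)$ and condition on $F^a(s)$. The variable $F^c(s)$ is binomial with $n^c$ trials. The event $|H(s)-s|\le3\ell$ restricts it to at most $7\ell$ values, all within $k+3\ell$ of $s$.

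2. Suppose $n^c=k$ and $H=F\circ F$. Condition on $F^a(s)$ and on all conformist thresholds. This determines $s'=F(s)$, which is within $k$ of $F^a(s)$. Put $\Delta(s)=\min(s,n-s,|s'-s|)$. If $s'\ge s$, then $F^a(s')$ is binomial with $F^a(s)$ trials. If $s'<s$, then $F^a(s')-F^a(s)$ is binomial with $n^a-F^a(s)$ trials. The event $|H(s)-s|\le3\ell$ restricts $F^a(s')$ to at most $7\ell$ values, all within $k+3\ell$ of $s$.

In both cases, a binomial variable has to take one of at most $7\ell$ values. For each of them, the numbers of successes and of failures are both at least $\Delta(s)-2k-3\ell$. By (\ref{eq:bin}), the conditional probability is at most $10\ell/\sqrt{\Delta(s)}$ as soon as $\Delta(s)\ge4k+6\ell$.

In Case 2 we have $(F(s)-s)-(F(t)-t)\ge t-s-k$ for $s<t$. So in both cases, and for every draw, the set $\{s\mid\Delta(s)\le x\}$ is covered by three intervals of length at most $2x+k$. It contains $O(1+(x+k)/\ell)$ multiples of $\ell$. The points with $\Delta(s)<4k+6\ell$ therefore contribute $O(k+1)$ to $\EE\,U_\ell$. For $x\ge4k+6\ell$, those with $x\le\Delta(s)<2x$ contribute $O(x/\ell)\cdot10\ell/\sqrt x=O(\sqrt x)$. Summing over successive doublings of $x$ up to $n$ gives $\EE\,U_\ell=O(\sqrt n+k)$. Together with (\ref{eq:T}), this proves the upper bound.

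\subsection{The lower bound}

If $k$ is large, Theorem~\ref{th:main} with $w=1$, $z=k$ and a cyclic $g$ gives $\EE\,T\ge ck/Q(k)\ge ck/Q(n)$. Since $T\ge1$, it remains to find a population with $\EE\,T\ge c\sqrt n$ for large $n$.

Let $q=n-k\ge n/2$. Make the smaller group say `no' at all counts $1\le s\le n-1$. Put $\epsilon=1$ if the larger group is conformist, and $\epsilon=-1$ otherwise. Choose its distribution so that, for $1\le s\le n-1$, $f(s)$ is the truncation to $[0,q]$ of
\[
\frac q2+\epsilon\Big(s-\frac q2\pm2\sqrt q\Big),
\]
with the sign $+$ iff $s\ge q/2$. The empirical distribution function of $q$ independent draws deviates somewhere by more than $x$ from the true one with probability at most $2e^{-2qx^2}$ (Massart, 1990). Hence $|F-f|\le\sqrt q$ everywhere with probability at least $1-2e^{-2}>1/2$. On this event, as long as $|s-q/2|\le q/4$, each period increases $|s-q/2|$ by an amount between $\sqrt q$ and $3\sqrt q$. The trajectory starting at $\lfloor q/2\rfloor$ thus contains at least $\sqrt q/12-1$ distinct counts.\qed

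\end{document}
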